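# A Short Proof of the Variance Bound for Spectral Moment Estimates from Finite Sample Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral moments of a kernel integral operator can be estimated without bias from a $P\times Q$ matrix of sampled inputs and features by averaging products of entries along cycles. Chun, Chung and Lee bound the variance of the $n$-th estimate by $n^2(1/P+1/Q)$ times the variance of one cycle. We give a self-contained proof of a few lines, which reveals the rows and columns one at a time and applies the Cauchy–Schwarz inequality. It needs no covariances between cycles, no count of overlapping pairs and no estimates of binomial coefficients. The same lines give the smaller factor $n/\min(P,Q)$, which we show is optimal for all $n\le\min(P,Q)$.

## 1 INTRODUCTION

Many data matrices are samples in both directions. A recording of a neural population, for example, covers only some of the possible stimuli and only some of the neurons. How accurately can such a matrix describe the spectrum of the process that generated it?

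Chun et al. (2025) approach this question through the moments of the kernel integral operator. Extending a construction of Kong and Valiant (2017), they average products of matrix entries over cycles with increasing indices. Their main theorem (Theorem 1 of their paper) bounds the variance of this average. The terms are dependent because cycles share rows and columns, and their proof handles the dependence by enumerating the pairs of cycles that overlap.

We instead ask how much variance each row and each column contributes. A cycle is unaffected by a row that it does not visit, and only a fraction $n/P$ of the cycles visit a given row. This fact and its counterpart for columns are all the combinatorics required.

Below, we recall the model and the estimator and then review the existing arguments. Next we prove the theorem, under its original hypothesis and with the best possible constant. We close with an application to the radial basis function (RBF) kernel.

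## 2 KERNEL OPERATOR AND CYCLE ESTIMATOR

### 2.1 Spectral moments

Let $x_1,\dots,x_P\sim\rho_{\mathcal X}$ and $w_1,\dots,w_Q\sim\rho_{\mathcal W}$ be mutually independent, and write $\langle\cdot\rangle$ for expectation. We observe the matrix $\Phi_{i\alpha}=\phi(x_i,w_\alpha)$, where $\phi\in\mathcal L^4(\rho_{\mathcal X}\otimes\rho_{\mathcal W})$. The kernel $k(x,x')=\int\phi(x,w)\phi(x',w)\,d\rho_{\mathcal W}(w)$ defines an integral operator $T_k$ on $\mathcal L^2(\rho_{\mathcal X})$. For $1\le n\le\min(P,Q)$, the quantity to be estimated is

$$
m(n)=\operatorname{tr}T_k^n=\bigl\langle k(x_1,x_2)\,k(x_2,x_3)\cdots k(x_n,x_1)\bigr\rangle .
$$

### 2.2 Cycle estimator

A *cycle* $c$ is a choice of $n$ rows $i_1<\dots<i_n$ and $n$ columns $\alpha_1<\dots<\alpha_n$. Let $N$ be the number of cycles. With $i_{n+1}=i_1$, the estimator is

$$
\hat m(n)=\frac1N\sum_c F_c,\qquad F_c=\prod_{l=1}^n\Phi_{i_l\alpha_l}\Phi_{i_{l+1}\alpha_l}. \tag{1}
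$$

All the $F_c$ have the same distribution, and we denote their variance by $\sigma^2$. To see that it is finite, note that $\prod_l\Phi_{i_l\alpha_l}$ and $\prod_l\Phi_{i_{l+1}\alpha_l}$ each consist of $n$ independent factors, so $\langle F_c^2\rangle\le\langle\phi^4\rangle^n$ by Cauchy–Schwarz. Integrating $F_c$ over the features leaves $\prod_l k(x_{i_l},x_{i_{l+1}})$, so $\hat m(n)$ is unbiased.

In this notation, the theorem of Chun et al. (2025) states that

$$
\operatorname{Var}\bigl(\hat m(n)\bigr)\le\Bigl(\frac1P+\frac1Q\Bigr)f(n),\qquad f(n)=n^2\sigma^2. \tag{2}
$$

## 3 RELATED WORK

### 3.1 Counting pairs of cycles

Chun et al. (2025) expand the variance into $N^2$ covariances, discard those of disjoint cycles, and bound each of the others by $\sigma^2$. This gives $\operatorname{Var}(\hat m(n))\le(1-R)\sigma^2$, where

$$
R=\frac{\binom{P-n}{n}\binom{Q-n}{n}}{\binom Pn\binom Qn}.
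$$

With $s=n^2(1/P+1/Q)$, they write $R$ as a product, show that $R\le e^{-s}$, and infer $1-R\le s$ from $1-e^{-s}\le s$.

The last inference is not valid as printed, since $R\le e^{-s}$ bounds $1-R$ from below. A union bound repairs it: each of the $n$ rows of a fixed cycle is visited by a fraction $n/P$ of all cycles, and likewise for its columns, so $1-R\le s$. The repaired argument is also short. However, the lower bound $1-R\ge1-e^{-s}$ shows that counting pairs cannot give a factor of smaller order than $\min(1,s)$.

### 3.2 U-statistics and variance drop inequalities

The estimator (1) is a two-sample U-statistic whose summand depends on the order of its arguments. For a symmetric one-sample U-statistic of order $n$ on $P$ observations, Hoeffding (1948) obtained the variance factor $n/P$. His later blocking method (Hoeffding, 1963) averages over permutations of the sample, and it can be adapted to (1) to give the factor $1/\lfloor\min(P,Q)/n\rfloor$.

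The closest general result is the variance drop lemma of Madiman and Barron (2007, Lemma 2), which extends a lemma of Artstein et al. (2004). It concerns a sum of square-integrable functions of independent variables. If each variable enters at most $r$ of the functions, the variance of the sum is at most $r$ times the sum of the variances. Theorem 1 below is a special case, so the inequality itself is not new. Madiman and Barron prove their lemma with the ANOVA decomposition, which has one component for every subset of the variables. Courtade (2024) derives it by linearizing an entropy inequality. We use neither the lemma nor these tools.

### 3.3 Martingale increments

Identity (4) below is the standard decomposition of a variance along the Doob martingale. It is also the first step in the usual proof of the Efron–Stein inequality (Boucheron et al., 2013, Section 3.1). Janson (2018, Lemma 4.4) applies martingale increments to asymmetric one-sample U-statistics and obtains a maximal inequality with an unspecified constant. The idea of ordering the variables and counting how often each is used comes from the chain-rule proof of Shearer's lemma (see Radhakrishnan, 2003). Our contribution is to combine these standard ideas into a direct proof of (2).

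## 4 VARIANCE OF THE CYCLE ESTIMATOR

### 4.1 Cycles through one row or column

List the latent variables as $(z_1,\dots,z_{P+Q})=(x_1,\dots,x_P,w_1,\dots,w_Q)$. Write $j\in c$ if the cycle $c$ visits the row or column belonging to $z_j$. Each cycle visits $n$ of the $P$ rows, and all rows are visited equally often. Hence each row lies in a fraction $n/P$ of the cycles, and similarly each column lies in a fraction $n/Q$. For every $j$, therefore,

$$
\#\{c: j\in c\}\le pN,\qquad p:=\frac{n}{\min(P,Q)}. \tag{3}
$$

### 4.2 Variance bound

**Theorem 1.** *Let $\phi\in\mathcal L^4(\rho_{\mathcal X}\otimes\rho_{\mathcal W})$ and $1\le n\le\min(P,Q)$. Then*

$$
\operatorname{Var}\bigl(\hat m(n)\bigr)\le\frac{n\,\sigma^2}{\min(P,Q)}\le\Bigl(\frac1P+\frac1Q\Bigr)f(n).
$$

*Proof.* For a square-integrable function $G$ of the latent variables, let $\langle G\rangle_{>j}$ be its average over $z_{j+1},\dots,z_{P+Q}$, and put

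$$
\Delta_jG=\langle G\rangle_{>j}-\langle G\rangle_{>j-1},\qquad j=1,\dots,P+Q.
$$

These increments telescope to $G-\langle G\rangle$. They are orthogonal, because $\Delta_jG$ averages to zero over $z_j$ and the earlier increments do not involve $z_j$. Thus

$$
\operatorname{Var}(G)=\sum_j\bigl\langle(\Delta_jG)^2\bigr\rangle. \tag{4}
$$

If $j\notin c$, then $F_c$ does not involve $z_j$, so $\Delta_jF_c=0$. By (3) and Cauchy–Schwarz,

$$
\bigl(\Delta_j\hat m(n)\bigr)^2=\frac1{N^2}\Bigl(\sum_{c\ni j}\Delta_jF_c\Bigr)^2\le\frac pN\sum_c(\Delta_jF_c)^2. \tag{5}
$$

Take expectations, sum over $j$, and apply (4) on both sides:

$$
\operatorname{Var}\bigl(\hat m(n)\bigr)\le\frac pN\sum_c\operatorname{Var}(F_c)=p\,\sigma^2 .
$$

The second inequality holds because $p\le n^2(1/P+1/Q)$. ∎

Since $\hat m(n)$ is unbiased, Chebyshev's inequality turns the theorem into an error bound, which implies Corollary 1 of Chun et al. (2025).

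**Corollary 1.** *Under the same hypotheses, for each $\delta\in(0,1)$ the following holds with probability at least $1-\delta$:*

$$
|\hat m(n)-m(n)|\le\sqrt{\frac{n\,\sigma^2}{\delta\,\min(P,Q)}}.
$$

### 4.3 Optimality of the constant

Theorem 1 improves (2) by a factor between $n$ and $2n$. For example, the first eigenvalue reconstruction in Chun et al. (2025) uses $P=Q=100$ and moments up to $n=10$. At that order, (2) gives $2\sigma^2$, which exceeds the variance of a single cycle, whereas Theorem 1 gives $\sigma^2/10$. No smaller constant is valid for all models.

**Proposition 1.** *Fix $1\le n\le\min(P,Q)$. The supremum of $\operatorname{Var}(\hat m(n))/\sigma^2$ over all $(\phi,\rho_{\mathcal X},\rho_{\mathcal W})$ with $\phi\in\mathcal L^4$ and $\sigma^2>0$ equals $n/\min(P,Q)$.*

Appendix A contains the proof.

### 4.4 Separating inputs from features

Keeping the row and column increments apart in (5) gives a finer bound. Let $\tau^2$ be the variance of $k(x_1,x_2)\cdots k(x_n,x_1)$, the cycle product formed from the exact kernel.

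**Proposition 2.** *Under the hypotheses of Theorem 1,*

$$
\operatorname{Var}\bigl(\hat m(n)\bigr)\le\frac nP\,\tau^2+\frac nQ\,(\sigma^2-\tau^2).
$$

Appendix B contains the proof.

## 5 RBF KERNEL OPERATOR

The random Fourier features of Rahimi and Recht (2007) can be written as $\phi(x,(w,b))=\sqrt2\sin(w^\top x+b)$, with $w\sim\mathcal N(0,\Sigma^{-1})$ and an independent phase $b$ uniform on $[0,2\pi]$. They generate the kernel

$$
k(x,y)=e^{-\frac12(x-y)^\top\Sigma^{-1}(x-y)}.
$$

Since $0\le k\le1$, we have $\tau^2\le1/4$. Averaging over the phase gives $\langle\phi^4\rangle=3/2$, so $\sigma^2\le(3/2)^n$ by Section 2.2. For every input distribution, dimension and bandwidth, Proposition 2 then yields

$$
\operatorname{Var}\bigl(\hat m(n)\bigr)\le\frac{n}{4P}+\frac nQ\Bigl(\frac32\Bigr)^n .
$$

Only the feature term of this bound grows exponentially with the order of the moment.

## 6 DISCUSSION

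The variance bound for the cycle estimator follows from one fact: no row or column is visited by more than a fraction $n/\min(P,Q)$ of the cycles. Once the variance is split into one term per row and one per column, the way in which two cycles overlap never has to be examined, and the optimal constant comes at no extra cost.

The proof also covers measurements corrupted by i.i.d. noise variables $\epsilon_{i\alpha}$ that are independent of the inputs and features. We append these variables to the list $(z_j)$. A cycle that uses $\epsilon_{i\alpha}$ must visit row $i$, so (3) still holds. Theorem 1 follows with $\sigma^2$ equal to the variance of a noisy cycle, provided that this variance is finite.

## Appendix A: Proof of optimality

The upper bound in Proposition 1 is Theorem 1. For the lower bound, suppose first that $P\le Q$. Let $\rho_{\mathcal X}$ be uniform on $\{-1,1\}$, and take $\phi(x,w)=\sqrt{1+tx}$ with $0<t<1$. Each row of a cycle occurs in exactly two factors of $F_c$, so

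$$
F_c=\prod_{l=1}^n(1+tx_{i_l}),\qquad \sigma^2=(1+t^2)^n-1 .
$$

The mean $\langle x_iF_c\rangle$ equals $t$ if $c$ visits row $i$, and it is zero otherwise. Hence $\langle x_i\,\hat m(n)\rangle=tn/P$. The variables $x_1,\dots,x_P$ are centered and orthonormal, so Bessel's inequality gives $\operatorname{Var}(\hat m(n))\ge P(tn/P)^2$. Therefore

$$
\frac{\operatorname{Var}(\hat m(n))}{\sigma^2}\ge\frac nP\cdot\frac{nt^2}{(1+t^2)^n-1},
$$

and the right side tends to $n/P$ as $t\to0$. If $Q<P$, take $\rho_{\mathcal W}$ uniform on $\{-1,1\}$ and $\phi(x,w)=\sqrt{1+tw}$, and apply the same argument to the columns. ∎

## Appendix B: Proof of the separated bound

By Section 4.1, inequality (5) holds with $n/P$ in place of $p$ when $j\le P$, and with $n/Q$ in place of $p$ when $j>P$. The first $P$ increments of $F_c$ are orthogonal and sum to

$$
\langle F_c\rangle_{>P}-\langle F_c\rangle=\prod_{l=1}^nk(x_{i_l},x_{i_{l+1}})-m(n).
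$$

Thus $\sum_{j\le P}\langle(\Delta_jF_c)^2\rangle=\tau^2$, and (4) gives $\sum_{j>P}\langle(\Delta_jF_c)^2\rangle=\sigma^2-\tau^2$. Taking expectations in the two versions of (5) and summing over $j$ proves Proposition 2. ∎
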